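\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\onen}[1]{\|#1\|_1}
\newcommand{\twon}[1]{\|#1\|_2}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{(\mathrm{BP})}
\newcommand{\bpo}{(\mathrm{BP}^o)}
\newcommand{\SP}{(\mathrm{SP})}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\title{Convergence of Orthonormal Expansion $\ell_1$-Minimization by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact orthonormal expansion algorithm of Yang, Zhang, Deng and Lu is an augmented Lagrange multiplier method for basis pursuit. Their main theorem states that its accumulation points are optimal and that its objective error is at most of the order of the inverse penalty parameter. This correspondence proves the theorem from the triangle inequality, without subgradients or duality. The rate, with an explicit constant, follows from two direct comparisons of function values, neither of which needs convexity. A third comparison gives optimality for bounded penalty parameters, which the algorithm allows but the original proof does not treat. Short convergence proofs for the inner loop and for the relaxed algorithm are included.
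\end{abstract}

\begin{IEEEkeywords}
Augmented Lagrange multiplier, Basis pursuit, Compressed sensing, Convergence rate, Orthonormal expansion.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} noiseless compressed sensing \cite{crt,donoho}, a sparse signal in $\bR^N$ is observed through $n$ linear measurements and is recovered from the basis pursuit problem
\[\bp\quad\min_x\onen{x},\text{ subject to }Ax=b.\]
For matrices $A$ with orthonormal rows, Yang, Zhang, Deng and Lu \cite{yang} introduced the exact and relaxed orthonormal expansion $\ell_1$-minimization algorithms, eONE-L1 and rONE-L1. Both derive from the augmented Lagrange multiplier (ALM) method with increasing penalty parameters $\mu_t$. Their main result \cite[Theorem 1]{yang} is that every accumulation point of eONE-L1 is optimal and that the objective error after $t$ outer iterations is $O(\mu_{t-1}^{-1})$.

Several routes to such a statement are known. The theorem parallels one of Lin, Chen and Ma for robust principal component analysis \cite[Theorem 1]{lin}. Its proof in \cite{yang} bounds the multipliers through subdifferential optimality conditions, bounds the objective from above through an identity for the Lagrangian, and bounds it from below by a separate feasibility argument. The passage to the limit there uses $\mu_t\to\infty$, although the algorithm requires only $\mu_{t+1}>\mu_t$. Aybat and Iyengar \cite[Theorems 3.1 and 3.3]{aybat} obtain the same rate for an inexact ALM method with $\mu_t\to\infty$, using subgradients and linear programming duality. Bounded parameters are usually handled by viewing ALM as a proximal point method for the dual problem \cite{rockafellar}. Together with an estimate of G\"uler \cite{guler}, this view also gives finer rates in terms of the sum of the parameters; see \cite{frick}. For a constant parameter, Yin, Osher, Goldfarb and Darbon \cite{yin} prove finite termination by way of Bregman iteration.

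This correspondence gives a proof that needs none of these tools. Each iterate of eONE-L1 solves basis pursuit exactly, except that the feasible set is translated by the current residual. By the triangle inequality, a translation changes the minimum by at most its $\ell_1$ length, which gives the upper and lower bounds at once. The residual is a difference of two multipliers divided by the penalty parameter. The multipliers are bounded because, for a large one, cancelling the quadratic penalty would save more than it costs in $\ell_1$ norm. These two observations replace the whole of the original proof. One more comparison covers bounded parameters. The contribution is this proof; the conclusions are known from the works above.

Section \ref{sec:main} states the algorithms, proves their convergence, and identifies the origins of the individual steps. No cited result is used in the proofs. Section \ref{sec:conclusion} concludes.

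\section{Convergence of the ONE-L1 Algorithms}\label{sec:main}

\subsection{Preliminary: Soft Thresholding}

This subsection is needed only for the inner loop and the relaxed algorithm. For $\lambda>0$ and $w\in\bR^N$, let $v=S_\lambda(w)$ have entries $v_i=\operatorname{sgn}(w_i)\max(|w_i|-\lambda,0)$. Then
\begin{equation}\label{eq:clip}
\|w-v\|_\infty\le\lambda,\qquad \inp{w-v,v}=\lambda\onen{v}.
\end{equation}
Consequently, for every $u\in\bR^N$,
\begin{multline}\label{eq:three}
2\lambda\onen{v}+\twon{w-v}^2+\twon{u-v}^2\\
\le 2\lambda\onen{u}+\twon{w-u}^2,
\end{multline}
because the right side minus the left side equals $2(\lambda\onen{u}-\inp{w-v,u})\ge0$.

\subsection{Problem Description}

Let $b\in\bR^n$ and $A\in\bR^{n\times N}$ with $AA'=I$, where $'$ denotes transposition. Complete $A$ to an orthogonal matrix $\Phi=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$. For all $v\in\bR^N$,
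\begin{equation}\label{eq:lip}
\onen{\Phi'v}\le\sqrt N\,\twon{v}.
\end{equation}
Write $\Gamma(p)$ for the first $n$ entries of $p\in\bR^N$ and $\overline\Gamma(p)$ for the others, and put $\cP=\{p:\Gamma(p)=b\}$. The expanded form of $\bp$ is
\[\bpo\quad\min_{x\in\bR^N,\;p\in\cP}\onen{x},\text{ subject to }\Phi x=p,\]
with optimal value
\begin{equation}\label{eq:value}
x^\dagger=\min_{p\in\cP}\onen{\Phi'p}.
\end{equation}
We call $p-\Phi x$ the \emph{residual} of a pair $(x,p)$.

\subsection{ALM Based Algorithms and Their Convergence}

For $y\in\bR^N$ and $\mu>0$, the ALM subproblem is
\[\SP\quad\min_{x\in\bR^N,\;p\in\cP}\ \onen{x}+\frac1{2\mu}\twon{y+\mu(p-\Phi x)}^2.\]
Its objective differs from the augmented Lagrangian
\[\cL(x,p,y,\mu)=\onen{x}+\inp{p-\Phi x,y}+\frac\mu2\twon{p-\Phi x}^2\]
by the constant $\twon{y}^2/(2\mu)$. We call the second term of $\SP$ the \emph{penalty}. With $\lambda=1/\mu$, the inner loop of \cite{yang} is
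\begin{equation}\label{eq:inner}
x^{j+1}=S_\lambda\bigl(\Phi'(p^j+\lambda y)\bigr),\qquad p^{j+1}=\pi(x^{j+1}),
\end{equation}
where $\pi(x)$ is the point of $\cP$ with $\overline\Gamma(\pi(x))=Bx-\lambda\overline\Gamma(y)$.

\begin{lem}\label{lem:inner}
From any $p^0\in\cP$, iteration \eqref{eq:inner} converges to a minimizer of $\SP$.
\end{lem}

\begin{IEEEproof}
Let $F(u)=2\lambda\onen{u}+\twon{b+\lambda\Gamma(y)-Au}^2$. This function is continuous and coercive, so it has a minimizer. For $p\in\cP$, the objective of $\SP$ at $(u,p)$, multiplied by $2\lambda$, is
\[2\lambda\onen{u}+\twon{\Phi'(p+\lambda y)-u}^2=F(u)+\twon{p-\pi(u)}^2.\]
It therefore suffices to show that $x^j$ tends to a minimizer of $F$. For $j\ge1$ we have $\twon{p^j-\pi(u)}=\twon{B(x^j-u)}\le\twon{x^j-u}$. Hence \eqref{eq:three} with $w=\Phi'(p^j+\lambda y)$ gives
\begin{equation}\label{eq:fejer}
F(x^{j+1})-F(u)\le\twon{x^j-u}^2-\twon{x^{j+1}-u}^2.
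\end{equation}
For every minimizer $u$ of $F$, the distance $\twon{x^j-u}$ is thus nonincreasing, and summing \eqref{eq:fejer} shows that $F(x^j)\to\min F$. So $\{x^j\}$ has an accumulation point, and that point minimizes $F$. Taking it as $u$ yields $\twon{x^j-u}\to0$.
\end{IEEEproof}

The exact algorithm of \cite{yang} is therefore well defined. As in that paper, the analysis concerns the infinite sequence obtained when each inner loop is run to its limit.

\medskip
{\noindent\footnotesize
\begin{tabular}{@{}p{\columnwidth}@{}}
\hline
Algorithm 1: eONE-L1 \cite{yang}\\
\hline\hline
Take $0<\mu_0<\mu_1<\cdots$, $x_0=y_0=0$ and $p_0=\left[\begin{smallmatrix}b\\0\end{smallmatrix}\right]$. For $t=1,2,\ldots$:\\
1. Let $(x_t,p_t)$ be the minimizer of $\SP$ with $(y,\mu)=(y_{t-1},\mu_{t-1})$ found by \eqref{eq:inner} from $p^0=p_{t-1}$.\\
2. Set $e_t=p_t-\Phi x_t$ and $y_t=y_{t-1}+\mu_{t-1}e_t$.\\
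\hline
\end{tabular}}
\medskip

The following is \cite[Theorem 1]{yang} with an explicit constant. Its proof applies to any choice of minimizers in line 1.

\begin{thm}\label{thm:exact}
For all $t\ge1$, the iterates of Algorithm 1 satisfy
\begin{equation}\label{eq:rate}
\bigl|\onen{x_t}-x^\dagger\bigr|\le\sqrt N\,\twon{e_t}\le\frac{4N}{\mu_{t-1}}.
\end{equation}
The sequence $\{(x_t,p_t)\}$ is bounded, and each of its accumulation points solves $\bpo$, whether or not $\mu_t\to\infty$.
\end{thm}

\begin{IEEEproof}
\emph{1) Keep the residual.} The pairs $(\Phi'(p-e_t),p)$ with $p\in\cP$ all have residual $e_t$, and hence the same penalty. The minimizer $(x_t,p_t)$ is one of them, so
\[\onen{x_t}=\min_{p\in\cP}\onen{\Phi'p-\Phi'e_t}.\]
By the triangle inequality, this differs from \eqref{eq:value} by at most $\onen{\Phi'e_t}\le\sqrt N\twon{e_t}$.

\emph{2) Cancel the penalty.} Write $\mu=\mu_{t-1}$. Adding $\Phi'y_t/\mu$ to $x_t$ lowers the penalty from $\twon{y_t}^2/(2\mu)$ to zero. By \eqref{eq:lip}, it raises the $\ell_1$ norm by at most $\sqrt N\twon{y_t}/\mu$. Minimality forces $\twon{y_t}\le2\sqrt N$, which also holds for $y_0=0$. Thus
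\[\twon{e_t}=\twon{y_t-y_{t-1}}/\mu\le4\sqrt N/\mu,\]
and \eqref{eq:rate} is proved.

By \eqref{eq:rate}, both $x_t$ and $p_t=\Phi x_t+e_t$ are bounded. If $e_t\to0$, then any accumulation point $(x^*,p^*)$ has $\Phi x^*=p^*\in\cP$ and $\onen{x^*}=x^\dagger$, so it is optimal. This completes the proof when $\mu_t\to\infty$. The last step shows that $e_t\to0$ in every case.

\emph{3) Exchange between consecutive iterates.} Let $t\ge2$ and $0<\theta<1$. Subtract $\theta(x_t,\,p_t-p_0)$ from $(x_t,p_t)$ and add it to $(x_{t-1},p_{t-1})$. Both pairs stay in $\bR^N\times\cP$, and
\[\onen{(1-\theta)x_t}+\onen{x_{t-1}+\theta x_t}\le\onen{x_t}+\onen{x_{t-1}}.\]
Each original pair minimizes its own subproblem, so the sum of the two penalties cannot decrease. With $d=p_0-e_t$, the residuals change by $\theta d$ and $-\theta d$, respectively, so that sum changes by
\[\theta\inp{y_t-y_{t-1},d}+\tfrac12\theta^2(\mu_{t-1}+\mu_{t-2})\twon{d}^2.\]
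Dividing by $\theta$ and letting $\theta\to0$ gives $\inp{y_t-y_{t-1},d}\ge0$, that is,
\begin{equation}\label{eq:ascent}
\mu_{t-1}\twon{e_t}^2\le\inp{y_t-y_{t-1},p_0}.
\end{equation}
The right side telescopes and $\{y_t\}$ is bounded. Since $\mu_{t-1}\ge\mu_0$, it follows that $\sum_t\twon{e_t}^2<\infty$, and so $e_t\to0$.
\end{IEEEproof}

\begin{rem}
Steps 1 and 2 use only that $\onen{\cdot}$ is $\sqrt N$-Lipschitz in the Euclidean norm. They give the error bound $4K^2/\mu_{t-1}$ for any $K$-Lipschitz objective and any set $\cP$, convex or not, provided the minima are attained. Step 3 uses only that the objective is a norm, that $\cP$ is affine, and that $\inf_t\mu_t>0$. In particular, Theorem \ref{thm:exact} also holds for complex signals, with $\Phi$ unitary and the real part of the Hermitian inner product.
\end{rem}

The relaxed algorithm performs a single pass of \eqref{eq:inner} for each multiplier update. For completeness we also prove its convergence result, \cite[Theorem 2]{yang}.

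\medskip
{\noindent\footnotesize
\begin{tabular}{@{}p{\columnwidth}@{}}
\hline
Algorithm 2: rONE-L1 \cite{yang}\\
\hline\hline
Initialize as in Algorithm 1 and put $\lambda_t=1/\mu_t$. For $t=0,1,\ldots$:\\
1. Set $x_{t+1}=S_{\lambda_t}(\Phi'(p_t+\lambda_ty_t))$.\\
2. Let $p_{t+1}\in\cP$ have $\overline\Gamma(p_{t+1})=\overline\Gamma(\Phi x_{t+1}-\lambda_ty_t)$.\\
3. Set $y_{t+1}=y_t+\mu_t(p_{t+1}-\Phi x_{t+1})$.\\
\hline
\end{tabular}}
\medskip

\begin{thm}\label{thm:relaxed}
Suppose that $s_t=\sum_{i\ge t}\mu_i^{-1}$ is finite. Then the iterates of Algorithm 2 tend to a feasible point $(x^f,p^f)$ of $\bpo$, with
\[\twon{p_t-p^f}\le\sqrt N s_t,\qquad\twon{x_{t+1}-x^f}\le2\sqrt N s_t.\]
In particular, if $\mu_t\ge cr^t$ with $c>0$ and $r>1$, both errors are $O(r^{-t})$.
\end{thm}

\begin{IEEEproof}
Line 3 can be written as
\[p_t+\lambda_ty_t-\Phi x_{t+1}=(p_t-p_{t+1})+\lambda_ty_{t+1}.\]
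By line 1 and \eqref{eq:clip}, the left side has Euclidean norm at most $\sqrt N\lambda_t$. By lines 2 and 3, $\Gamma(p_t-p_{t+1})=0$ and $\overline\Gamma(y_{t+1})=0$, so the two terms on the right are orthogonal. Hence $\twon{p_t-p_{t+1}}\le\sqrt N\lambda_t$ and $\twon{y_{t+1}}\le\sqrt N$. Summing the first bound gives a limit $p^f\in\cP$ and the estimate for $p_t$. With $x^f=\Phi'p^f$, line 3 then gives
\[\twon{x_{t+1}-x^f}\le\twon{p_{t+1}-p^f}+2\sqrt N\lambda_t\le2\sqrt N s_t,\]
as required.
\end{IEEEproof}

\subsection{Relationship to Earlier Arguments}

The individual steps have precedents. Step 1 rests on the principle that a minimizer of a Lagrangian solves the constrained problem with a shifted right-hand side. This goes back to Everett \cite{everett} and, for the multiplier method, to Powell \cite{powell}. The lower bound on $\onen{x_t}$ that it contains is the one used in \cite{yang}. Step 2 is the familiar estimate that a proximal step for a Lipschitz function is short. Inequality \eqref{eq:ascent} is the classical ascent inequality for the dual objective, which is ordinarily derived from subgradients or from the proximal point interpretation \cite{rockafellar,guler}. We have not seen these comparisons combined into a proof of Theorem \ref{thm:exact}.

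Lemma \ref{lem:inner} is \cite[Lemma 1]{yang}, a case of the convergence of iterative soft thresholding \cite{ddd}. The original proof argues by contradiction and invokes two results of \cite{ddd}. The proof above instead uses the standard three-point inequality, as in Beck and Teboulle \cite{beck}, together with Fej\'er monotonicity. The proof of Theorem \ref{thm:relaxed} is that of \cite{yang}, with \eqref{eq:clip} in place of the subdifferential conditions.

\section{Conclusion}\label{sec:conclusion}

The convergence rate of eONE-L1 follows from testing each subproblem against pairs with the same residual and against one pair with zero penalty. This gives the objective error bound $4N/\mu_{t-1}$ and shows that the rate depends only on the Lipschitz continuity of the objective. An exchange between consecutive iterates then gives optimality of the accumulation points for every penalty sequence that the algorithm allows.

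\begin{thebibliography}{13}

\bibitem{crt}
E.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp. 489--509, 2006.

\bibitem{donoho}
D.~Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp. 1289--1306, 2006.

\bibitem{yang}
Z.~Yang, C.~Zhang, J.~Deng, and W.~Lu, ``Orthonormal expansion $\ell_1$-minimization algorithms for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011; arXiv:1108.5037.

\bibitem{lin}
Z.~Lin, M.~Chen, and Y.~Ma, ``The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices,'' arXiv:1009.5055, 2010.

\bibitem{aybat}
N.~S. Aybat and G.~Iyengar, ``A first-order augmented Lagrangian method for compressed sensing,'' arXiv:1005.5582, 2010.

\bibitem{rockafellar}
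R.~T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol.~1, no.~2, pp. 97--116, 1976.

\bibitem{guler}
O.~G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' \emph{SIAM J. Control Optim.}, vol.~29, no.~2, pp. 403--419, 1991.

\bibitem{frick}
K.~Frick, D.~A. Lorenz, and E.~Resmerita, ``Morozov's principle for the augmented Lagrangian method applied to linear inverse problems,'' arXiv:1010.5181, 2010.

\bibitem{yin}
W.~Yin, S.~Osher, D.~Goldfarb, and J.~Darbon, ``Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing,'' \emph{SIAM J. Imaging Sci.}, vol.~1, no.~1, pp. 143--168, 2008.

\bibitem{everett}
H.~Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol.~11, no.~3, pp. 399--417, 1963.

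\bibitem{powell}
M.~J.~D. Powell, ``A method for nonlinear constraints in minimization problems,'' in \emph{Optimization}, R.~Fletcher, Ed. Academic Press, 1969, pp. 283--298.

\bibitem{ddd}
I.~Daubechies, M.~Defrise, and C.~De~Mol, ``An iterative thresholding algorithm for linear inverse problems with a sparsity constraint,'' \emph{Comm. Pure Appl. Math.}, vol.~57, no.~11, pp. 1413--1457, 2004.

\bibitem{beck}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, pp. 183--202, 2009.

\end{thebibliography}

\end{document}
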